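\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\def\ba{\boldsymbol{\alpha}}
\def\bS{\boldsymbol{\Sigma}}
\def\one{\boldsymbol{1}}
\def\PU{P\left(\bigcup_{i=1}^N A_i\right)}
\def\lGK{\ell_{\mathrm{GK}}}
\def\lDC{\ell_{\mathrm{DC}}}
\def\lIDC{\ell_{\mathrm{IDC}}}
\def\lYAT{\ell_{\mathrm{YAT}}}
\def\sq{^{\otimes2}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the Number of Weight Vectors Needed to Bound the Union Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of a union of $N$ events can be bounded from below using $\{P(A_i)\}$ and the weighted sums $\{\sum_j c_jP(A_i\cap A_j)\}$, but good weights are usually computed from the full matrix of pairwise probabilities. We determine how much is lost when this matrix is seen only through $k$ weight vectors, chosen deterministically and adaptively. The benchmark is the Gallot-Kounias bound restricted to nonnegative weights. The smallest possible worst-case loss is a factor $\Theta(1+N^{2/(k+2)}/k^2)$, with absolute constants. An explicit iteration of de Caen's bound attains it, and the converse covers arbitrary real weights and every valid bound computed from them. Hence de Caen's bound has the optimal order of loss for one vector, and $\Theta(\log N/\log\log N)$ vectors are necessary and sufficient for any fixed factor greater than one. Against the unrestricted Gallot-Kounias bound, the loss is $\Omega(N/k^5)$. For randomized weights we prove the weaker statement that a constant factor requires $\Omega(\log\log N)$ vectors.
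\end{abstract}

\section{Introduction}
The best lower bound on $\PU$ in terms of $\{P(A_i)\}$ and $\{P(A_i\cap A_j)\}$ is the value of a linear program with $2^N$ variables \cite{Hailperin,BorosLee}. Kaski, Mannila and Mohapatra \cite{KMM} recently proved that such optimal bounds are NP-hard to compute, even when only intersections of at most two events are prescribed. Applications therefore use analytical bounds, and several of these need much less than the whole matrix of pairwise probabilities.

The de Caen (DC) bound \cite{DC}, the Kuai-Alajaji-Takahara (KAT) bound \cite{KAT} and the bounds of \cite{YAT14} use only the row sums of this matrix. Yang, Alajaji and Takahara \cite{YAT} replaced the row sums by $\{\sum_jc_jP(A_i\cap A_j)\}$ for a weight vector $c$. They showed that a good $c$ can beat the Gallot-Kounias (GK) bound \cite{Gallot,Kounias,FLS}, which uses every entry. Their good weights, however, come either from solving a linear system with the full matrix or from $100{,}000$ random trials. Optimization over subfamilies \cite{Hoppe} also uses the full matrix. This leaves open whether weighted information can replace full information once the cost of finding the weights is counted.

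In this paper we answer this question for deterministic choices of weights. The benchmark is $\ell_+$, the GK bound restricted to nonnegative weights. It equals the GK bound when the GK weights are nonnegative, and it is within a factor $9/4$ of the first bound of \cite{YAT} optimized over all positive weights. Let $R_k(N)$ be the smallest worst-case factor by which a valid lower bound falls short of $\ell_+$, when it uses $\{P(A_i)\}$ and $k$ adaptively chosen weight vectors. The main result is that, uniformly in $N$ and $k$,
\begin{equation}\label{main}
R_k(N)=\Theta\left(1+\frac{N^{2/(k+2)}}{k^2}\right).
\end{equation}

More specifically, the upper estimate comes from a new explicit bound, which iterates the DC bound and discards the events that are already well covered. The lower estimate is unconditional. It allows weights of any sign and size, exact arithmetic and unlimited computation. We also show that approaching the unrestricted GK bound within a constant factor takes $\Omega(N^{1/5})$ deterministic weight vectors, and that no bounded number of random weight vectors comes within a constant factor of $\ell_+$.

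Several ingredients have precedents. The multiplicative update is that of \cite{ISRA,LeeSeung}. Iteration counts that do not depend on the size of the entries are known for positive linear programs \cite{LubyNisan} and, by coordinate methods, for nonnegative least squares \cite{DLPS}. Our discarding rule is modelled on the distributed vertex cover algorithm of \cite{BCS}. That algorithm has a $\log/\log\log$ round count, which is optimal for local algorithms by \cite{KMW}. The latter result does not apply here, since our weights may depend on all earlier sums. Our converse starts from Nemirovsky's idea \cite{Nemirovsky} of revealing a tridiagonal matrix one step at a time. The main work is to do this with actual events whose individual probabilities are announced in advance. Adaptive access to individual intersections is a different model, studied in \cite{LinialNisan,Adaptive}. We know of no earlier determination of the order of $R_k(N)$, even for $k=1$.

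Section \ref{sec2} introduces the benchmark and relates it to existing bounds. Section \ref{sec3} gives the new bound and the converse results, and Section \ref{sec4} gives numerical examples. The longer proofs are in the appendices.

\section{Lower Bounds via Reweighting}\label{sec2}
Let $\ba=(\alpha_1,\dots,\alpha_N)^T$ with $\alpha_i=P(A_i)>0$, and let $\bS$ have entries $\Sigma_{ij}=P(A_i\cap A_j)$. The weighted sums for $c\in\mathbb R^N$ are the coordinates of $\bS c$. Inequalities between vectors are coordinatewise, and $\one$ is the all-one vector.

The variable $X=\sum_ic_i1_{A_i}$ vanishes outside the union and satisfies $2X-X^2\le1$. Hence
\begin{equation}\label{lplus}
\ell_+:=\max_{c\ge0}\left\{2\ba^Tc-c^T\bS c\right\}
=\max_{c\ge0,\ c\ne0}\frac{(\ba^Tc)^2}{c^T\bS c}\ \le\ \lGK\ \le\ \PU,
\end{equation}
where $\lGK$ is the same maximum over all real $c$. The two expressions for $\ell_+$ agree by optimizing the scale of $c$.

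\begin{lemma}\label{step}
Let $b,c\ge0$ and let $I$ be a subset of the support of $c$. Put $c_i'=c_ib_i/(\bS c)_i$ for $i\in I$, and $c_i'=0$ otherwise. Then $c'^T\bS c'\le b^Tc'$.
\end{lemma}
\begin{proof}
Write $c_i'=x_ic_i$, with $x_i=0$ outside $I$. Since $2x_ix_j\le x_i^2+x_j^2$,
\[
c'^T\bS c'=\sum_{i,j}\Sigma_{ij}c_ic_jx_ix_j\le\sum_{i\in I}x_i^2c_i(\bS c)_i=b^Tc'.\qedhere
\]
\end{proof}

\subsection{Relation to the de Caen bound}
For $c>0$ let $\lDC(c)=\sum_ic_i\alpha_i^2/(\bS c)_i$. The DC bound is $\lDC=\lDC(\one)$. With $b=\ba$ and $I=\{1,\dots,N\}$, Lemma \ref{step} gives
\[
\lDC(c)=\ba^Tc'\le2\ba^Tc'-c'^T\bS c'\le\ell_+.
\]
Thus the sums for $c$ yield both a lower bound and a new weight vector $c'$.

\subsection{Relation to the Yang-Alajaji-Takahara bound}
For $c>0$, consider the numbers $\sum_{j\in B}c_j$ with $i\in B\subseteq\{1,\dots,N\}$. Let $u_i$ and $v_i$ be those nearest to $(\bS c)_i/\alpha_i$ from below and from above. The bound called $\ell_{\textrm{NEW-I}}(c)$ in \cite{YAT} is
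\[
\lYAT(c)=\sum_i\frac{c_i\left[(u_i+v_i)\alpha_i-(\bS c)_i\right]}{u_iv_i},
\]
and $\lYAT(\one)$ is the KAT bound. The next lemma serves only to transfer (\ref{main}) to this class.

\begin{lemma}
We have $\ell_+\le\sup_{c>0}\lYAT(c)\le\frac94\ell_+$.
\end{lemma}
\begin{proof}
The first inequality follows from $\lYAT(c)\ge(\ba^Tc)^2/c^T\bS c$ \cite[Remark 1]{YAT}. For the second, $\lYAT(c)$ is the expectation of $Q(1_{A_1},\dots,1_{A_N})$, where
\[
Q(x)=\sum_i\frac{c_ix_i(u_i+v_i-c^Tx)}{u_iv_i},\qquad x\in\{0,1\}^N.
\]
If $x_i=1$, then $(c^Tx-u_i)(c^Tx-v_i)\ge0$, so the $i$th term is at most $c_i/c^Tx$. Hence $Q\le1$.

Write $Q(x)=a^Tx-B(x)$, where $a\ge0$ and $B(x)=\sum_{i<j}b_{ij}x_ix_j\ge0$, and put $s=a^Tx$. If $s\ge2$, keep each nonzero coordinate of $x$ independently with probability $2/s$. Averaging $Q\le1$ gives $2-4B(x)/s^2\le1$, so $Q(x)\le s-s^2/4$. If $s\le2$, we use $Q(x)\le s$. In both cases $Q(x)\le\frac32s-\frac14s^2$. Take expectations and apply (\ref{lplus}) to $a/3$.
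\end{proof}

\section{New Bounds using $\{P(A_i)\}$ and Several Weight Vectors}\label{sec3}
A \emph{$(k,m)$-strategy} is given $\ba$ and proceeds in $k$ rounds. In each round it chooses some vectors $c\in\mathbb R^N$, as a function of everything seen so far, and receives $\bS c$ for each. It uses at most $m$ vectors in total. It then outputs a number $\ell$, which must satisfy $\ell\le\PU$ for every family of $N$ events. Strategies are deterministic unless stated otherwise.

The \emph{loss} of a strategy is the supremum of $\ell_+/\ell$ over all families, taken to be infinite if $\ell\le0$ can occur. Identical events show that the loss is at least $1$. We define $R_k(N)$ as the infimum of the loss over $(k,k)$-strategies.

\subsection{The iterated de Caen bound}
Put $\tau=(k^k/N)^{1/(k+2)}$ and $c^0=\one/N$. For $t=0,\dots,k-1$, obtain $\bS c^t$ and set
\begin{equation}\label{iter}
r_i^t=\frac{\sum_jc_j^tP(A_i\cap A_j)}{P(A_i)},\qquad
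c_i^{t+1}=\begin{cases}c_i^t/r_i^t&\text{if }r_i^0+\dots+r_i^t\le\tau,\\0&\text{otherwise.}\end{cases}
\end{equation}
Superscripts on $c$ and $r$ are indices. In the first case $r_i^t\ge c_i^t>0$, by induction.

\begin{theorem}\label{upper}
For all $N,k\ge1$, the quantity
\[
\lIDC(k):=\frac1{1+2\tau}\sum_{t=0}^k\sum_{i=1}^Nc_i^tP(A_i)
\]
is a lower bound on $\PU$ that uses $k$ nonnegative weight vectors. Moreover, with $\Lambda=1/\tau=(N/k^k)^{1/(k+2)}$,
\[
\lIDC(k)\le\ell_+\le2(1+\Lambda)(2+\Lambda)\,\lIDC(k).
\]
\end{theorem}
\begin{proof}
We prove a slightly more general statement, which is needed for Corollary \ref{eps}. Let $0<\eta\le1$, and let $b\ne0$ be such that, for each $i$, either $b_i=0$ or $\eta\alpha_i\le b_i\le\alpha_i$. Run (\ref{iter}) on the support of $b$, with $b_i$ in place of the denominator $P(A_i)$, with $c_i^0=\eta/N$, and with $\tau=(\eta k^k/N)^{1/(k+2)}$. We claim that $y=c^0+\dots+c^k$ satisfies
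\begin{equation}\label{two}
y^T\bS y\le(1+2\tau)\,b^Ty,\qquad
\max_{c\ge0}\{2b^Tc-c^T\bS c\}\le\frac{2+2\tau}{\tau^2}\,b^Ty.
\end{equation}

We have $(c^t)^T\bS c^t\le b^Tc^t$ for every $t$. For $t=0$ this holds because $r_i^0\le1$, and for $t\ge1$ it is Lemma \ref{step}. By the discarding rule,
\[
(c^t)^T\bS\sum_{s<t}c^s=\sum_ic_i^tb_i\sum_{s<t}r_i^s\le\tau\,b^Tc^t.
\]
Summing over $t$ gives the first inequality in (\ref{two}).

Let $I$ be the support of $c^k$. For $i\notin I$ we have $(\bS y)_i\ge\tau b_i$. For $i\in I$, the arithmetic-geometric mean inequality gives
\[
y_i\ge c_i^k=\frac{\eta}{N\,r_i^0\cdots r_i^{k-1}}\ge\frac\eta N\left(\frac k\tau\right)^k=\tau^2.
\]
Split any $c\ge0$ as $c'+c''$, with $c'$ supported on $I$ and $c''$ off $I$. Dropping nonnegative terms of $c^T\bS c$, we get
\begin{align*}
2b^Tc-c^T\bS c&\le\sum_{i\in I}(2b_ic_i-\alpha_ic_i^2)+\frac2\tau\,y^T\bS c''-c''^T\bS c''\\
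&\le\sum_{i\in I}b_i+\frac{y^T\bS y}{\tau^2}\le\frac{2+2\tau}{\tau^2}\,b^Ty.
\end{align*}
The second step uses $b_i\le\alpha_i$ and the fact that $\bS$ is positive semidefinite. This proves (\ref{two}).

Now take $b=\ba$ and $\eta=1$. The first inequality in (\ref{two}) gives $\lIDC(k)\le(\ba^Ty)^2/y^T\bS y\le\ell_+$, and the second gives the stated factor.
\end{proof}

\begin{remark}[The new bound versus the DC bound]\label{remDC}
For $k=1$, both $\ba^Tc^0$ and $\ba^Tc^1$ are at most $\lDC$. Hence (\ref{two}) gives $\ell_+\le8N^{2/3}\lDC$.
\end{remark}

\begin{corollary}[Bounds arbitrarily close to $\ell_+$]\label{eps}
Let $0<\varepsilon<1$, and let $h$ be a positive integer with $h^h\ge4N/\varepsilon$. Then $(h+1)\lceil192/\varepsilon\rceil$ adaptively chosen nonnegative weight vectors suffice to obtain a lower bound on $\PU$ that is at least $(1-\varepsilon)\ell_+$.
\end{corollary}
\begin{proof}
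See Appendix \ref{appEps}.
\end{proof}

\subsection{Optimality among deterministic strategies}
\begin{theorem}\label{lower}
For all $N,k,m\ge1$, every deterministic $(k,m)$-strategy has loss at least
\[
\frac{10^{-4}}{k^2}\left(\frac N{m^2}\right)^{2/(k+2)}.
\]
This holds already for families with $P(A_i)=1/N$ for all $i$.
\end{theorem}
\begin{proof}
We construct two families that give the strategy exactly the same answers. The union probability of the first is smaller, by the stated factor, than the value of $\ell_+$ for the second. The details are in Appendix \ref{appLower}.
\end{proof}

\begin{corollary}[The optimal loss]
Formula (\ref{main}) holds with absolute constants. For fixed $\rho>1$ and $N\to\infty$, the least $k$ with $R_k(N)\le\rho$ is $\Theta(\log N/\log\log N)$. For fixed $\rho>4$, it is $(1+o(1))\ln N/\ln\ln N$.
\end{corollary}
\begin{proof}
Since $1\le k^{2/(k+2)}\le2$, formula (\ref{main}) follows from Theorem \ref{upper}, Theorem \ref{lower} with $m=k$, and $R_k(N)\ge1$. If $R_k(N)\le\rho$, then $N\le(C_\rho k)^{k+2}$ for a constant $C_\rho$, so $k\ge(1-o(1))\ln N/\ln\ln N$. Corollary \ref{eps} matches this order for every $\rho>1$. Finally, if $k\sim(1+\delta)\ln N/\ln\ln N$ with $\delta>0$ fixed, then $\Lambda\to0$ and the factor in Theorem \ref{upper} tends to $4$.
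\end{proof}

\begin{remark}[One weight vector]
Take $k=m=1$. For any rule that chooses $c$ from $\{P(A_i)\}$, even the optimal bound based on $\ba$ and $\bS c$ has loss $\Omega(N^{2/3})$. By Remark \ref{remDC}, the DC bound already attains this order.
\end{remark}

\begin{remark}[Rounds versus vectors]
Trying many vectors at once helps little. Any list of $m$ vectors fixed in advance has loss $\Omega((N/m^2)^{2/3})$. Even with $N^{1/4}$ vectors in total, a constant loss requires $\Omega(\log N/\log\log N)$ rounds.
\end{remark}

\subsection{The unrestricted GK bound and randomized weights}
The restriction to nonnegative weights in the benchmark is essential.

\begin{theorem}\label{signed}
For every deterministic $(k,m)$-strategy, there is a family of $N$ events on which its output satisfies
\[
\ell\le\frac{4\cdot10^6\,k^3m^2}{N}\,\lGK.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{appSigned}.
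\end{proof}

Thus $\Omega(N^{1/5})$ vectors are needed to come within a constant factor of $\lGK$, and hence also of the optimal bound based on all pairwise probabilities.

A \emph{randomized} $(k,m)$-strategy is a deterministic one that depends on a random seed, with all choices measurable. Its output must be a valid lower bound for every seed.

\begin{theorem}\label{random}
There is an absolute constant $C$ with the following property. Suppose that $r=\lfloor N^{1/17^k}\rfloor\ge C2^km$. Then for every randomized $(k,m)$-strategy, there is a family of $N$ events on which $\ell\le10k\,\ell_+/r$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
See Appendix \ref{appRandom}.
\end{proof}

In particular, a fixed number of random vectors loses a power of $N$. Reaching a constant factor of $\ell_+$ with probability $2/3$ requires $\Omega(\log\log N)$ vectors.

\section{Numerical Examples}\label{sec4}
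By Theorem \ref{upper}, $\lIDC(k)\ge\ell_+/12$ whenever $k^k\ge N$. So $5$ vectors give this guarantee for every family of $3{,}125$ events, $8$ vectors for $2^{24}$ events, and $16$ vectors for $2^{64}$ events.

The following system shows what a second vector can gain. Let $A$ have probability $p$, and take $q^3$ copies of $A$. Add $q^2$ further events, each of probability $p$. Conditionally on $A$, let them be independent with probability $1/q$ each, and let them be disjoint outside $A$. Direct calculation gives
\[
\PU=(q^2-q+1)p,\qquad\ell_+=\frac{q^4p}{2q^2-1},\qquad\lDC<2p.
\]
Table \ref{tab} lists the values for $q=100$ and $p=10^{-4}$. Here (\ref{iter}) discards the copies of $A$ in the first round and finds the optimal nonnegative weights in the second.

\begin{table}[h]
\centering
\caption{Lower bounds for a system of $N=1{,}010{,}000$ events.}\label{tab}
\begin{tabular}{lccccc}
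\hline
&$\lDC$&$\lIDC(2)$&$\ell_+$&$\lGK$&Union\\\hline
Information&one vector&two vectors&$\bS$&$\bS$&\\
Value&0.0002&0.459&0.500&0.980&0.990\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have determined, up to absolute constants, the worst-case loss against $\ell_+$ for every number of deterministically chosen weight vectors. An explicit iteration of the DC bound attains it. About $\ln N/\ln\ln N$ weighted sums per event are needed, and suffice, to replace the pairwise matrix up to a constant factor for this benchmark. The unrestricted GK bound requires a power of $N$. We have not determined the optimal dependence on $\varepsilon$ in Corollary \ref{eps}, or on $k$ and $m$ in Theorem \ref{signed}. For randomized weights, a gap remains between $\log\log N$ and $\log N/\log\log N$.

\appendix
\section{Proof of Corollary \ref{eps}}\label{appEps}
We use greedy ascent on $\Phi(x)=2\ba^Tx-x^T\bS x$. A maximizer $c^*\ge0$ satisfies $\ba^Tc^*=c^{*T}\bS c^*=\ell_+$. Starting from $x=0$, we maintain a vector $x\ge0$ with $\ba^Tx=x^T\bS x$ for which $\bS x$ is known.

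Put $\eta=\varepsilon/4$ and $g=\ba-\bS x$. Let $b_i=g_i$ if $g_i\ge\eta\alpha_i$, and $b_i=0$ otherwise. If $b=0$, stop. Otherwise compute $y$ as in (\ref{two}) with $h$ vectors, so that $\tau\ge1$, and use one more vector to obtain $\bS y$. Since $y$ is supported where $b=g$,
\[
\Phi(x+sy)=\Phi(x)+2s\,b^Ty-s^2y^T\bS y.
\]
Replace $x$ by $x+sy$ with the best $s$, and then by its best scalar multiple. This restores the invariant. By (\ref{two}), $\Phi$ increases by at least
\[
\frac{(b^Ty)^2}{y^T\bS y}\ge\frac1{12}\max_{c\ge0}\{2b^Tc-c^T\bS c\}\ge\frac{(b^Tc^*)^2}{12\,\ell_+}.
\]

Let $e=1-\Phi(x)/\ell_+$ before the step. Concavity and $g^Tx=0$ give
\[
e\ell_+\le2g^Tc^*\le2b^Tc^*+2\eta\ell_+.
\]
While $e>\varepsilon$, we therefore have $b^Tc^*\ge e\ell_+/4>0$, and $e$ falls by at least $e^2/192$. So $1/e$ grows by at least $1/192$ per step, and $e\le\varepsilon$ after $\lceil192/\varepsilon\rceil$ steps. The output $\Phi(x)$ is valid by (\ref{lplus}).\qed

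\section{Proof of Theorem \ref{lower}}\label{appLower}
From here on we work in finite measure spaces, with $N$ sets of a common measure $a$ fixed in advance. To obtain events of probability $1/N$, restrict the measure to the union, divide by $Na$, and add one atom outside the union. All ratios are preserved.

We write $x\sq=xx^T$. We write $[X]_a$ for the matrix $X$ with every diagonal entry replaced by $a$.

\subsection{Three lemmas}
The first lemma realizes a perturbed rank-one matrix by sets.

\begin{lemma}\label{realize}
Let $f\in[0,1]^N$ and $s\ge2$. Let $E$ be symmetric with zero diagonal, and suppose that
\[
|E_{ij}|\le\tfrac12f_if_j,\qquad\sum_j|E_{ij}|\le\tfrac1{16}sf_i.
\]
Then a space of total measure $s^2$ contains sets of measures $sf_i$ whose pairwise intersections have measures $f_if_j+E_{ij}$.
\end{lemma}
\begin{proof}
Put $p_i=f_i/s$, and mark each index $i$ independently with probability $2p_i$. Independently \emph{propose} each pair $\{i,j\}$ of marked indices with probability $\pi_{ij}=2|E_{ij}|/(f_if_j)$, where $0/0=0$.

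Given that $\{i,j\}$ is proposed, the expected number of other proposed pairs containing $i$ is at most $\sum_l2p_l\pi_{il}\le1/4$. The same holds for $j$. So the pair meets no other proposed pair with conditional probability at least $1/2$. In that case keep it, subject to an independent rejection that makes its conditional probability of being kept exactly $1/2$. The kept pairs form a matching.

Give every marked index a fair coin. The coins are independent, except that those of a kept pair are equal if $E_{ij}>0$ and opposite if $E_{ij}<0$. Let the $i$th event be that $i$ is marked and its coin shows heads. It has probability $p_i$, and a pairwise intersection has probability
\[
p_ip_j+\operatorname{sgn}(E_{ij})\cdot\tfrac14\cdot4p_ip_j\cdot\tfrac12\pi_{ij}=\frac{f_if_j+E_{ij}}{s^2}.
\]
Multiply the measure by $s^2$.
\end{proof}

We call this space the \emph{region} $(f,s,E)$. Under disjoint unions of regions, the measures of the sets and of their intersections add.

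\begin{lemma}\label{bases}
Let $z_j\in\mathbb R^m$ for $j$ in a finite set $T$, and let $h\ge1$. There are disjoint sets $J_1,\dots,J_h\subseteq T$, each of size at most $m$, with the following property. For every $j$ outside their union and every $t$, the vector $z_j$ is a linear combination of $\{z_l:l\in J_t\}$ with coefficients in $[-1,1]$.
\end{lemma}
\begin{proof}
Among the vectors not yet used, let $J_t$ index a basis of their span having maximum volume. Take $J_t$ empty if the span is zero. Cramer's rule bounds the coefficients.
\end{proof}

The diagonal of $\bS$ is announced in advance and cannot change. The next lemma compensates exactly for an unwanted diagonal term.

\begin{lemma}\label{correct}
Let $\mathcal C$ be a set of at most $m$ vectors in $\mathbb R^N$. Let $T\subseteq\{1,\dots,N\}$ have size $n$, a positive multiple of $4m$. There is $W\subset T$ of size $n/2$ with the following property. For every $d\in[-2,2]^N$ supported on $W$, there is a symmetric matrix $E$ with zero diagonal such that $(\diag(d)+E)c=0$ for all $c\in\mathcal C$. This matrix vanishes on $W\times W$ and outside $T\times T$, and
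\[
|E_{jl}|\le\frac{2m|d_j|}n,\qquad|E_{ll'}|\le\frac{8m^2}n\qquad(j\in W,\ \ l,l'\in T\setminus W).
\]
In particular, its entries are at most $8m^2/n$ in absolute value, and its absolute row sums are at most $8m^2$.
\end{lemma}
\begin{proof}
Put $h=n/(4m)$, and apply Lemma \ref{bases} with $2h$ sets to $z_j=(c_j)_{c\in\mathcal C}$. Let $W$ consist of $n/2$ unused indices. For $j\in W$, average the representations of $z_j$ over the first $h$ sets, and separately over the last $h$ sets. This gives coefficient vectors $\beta_j,\beta_j'$ whose entries are at most $4m/n$ in absolute value. If $e_j$ is the $j$th unit vector, then $e_j-\beta_j$ and $e_j-\beta_j'$ are orthogonal to $\mathcal C$. Hence
\[
F=\frac12\sum_{j\in W}d_j\left[(e_j-\beta_j)(e_j-\beta_j')^T+(e_j-\beta_j')(e_j-\beta_j)^T\right]
\]
annihilates $\mathcal C$. The set $W$ and the two groups of $h$ sets are disjoint, so $F$ has diagonal $d$. Take $E=F-\diag(d)$. The two kinds of entries are bounded by $\frac12|d_j|\cdot4m/n$ and $|W|(4m/n)^2$, respectively.
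\end{proof}

\subsection{Answering the strategy}
Put $X=(N/m^2)^{1/(k+2)}$ and $q=\lfloor X/13\rfloor$. If $q<4k$, the claimed loss is less than $1$ and there is nothing to prove. So assume $q\ge4k$, and set
\begin{gather*}
\theta=1/q,\qquad\xi=1-2\theta,\qquad L=512km^2,\qquad a=L+\theta^2,\\
n_t=(4q)^{k-t}Lq^2\qquad(0\le t\le k).
\end{gather*}
Since $512k4^k\le13^{k+2}$, we have $n_0\le N$.

We construct vectors $\one=u_0\ge u_1\ge\dots\ge u_k\ge0$ and nested sets $T_t$ of size $n_t$, with $u_t=1$ on $T_t$. Choose $T_0$ arbitrarily.

When round $t$ is submitted, let $\mathcal C_t$ be the set of all vectors from rounds $1,\dots,t$. Apply Lemma \ref{correct} to $\mathcal C_t$ and $T_{t-1}$ to obtain $W_t$. Consider the polytope of vectors that are supported on $W_t$, have entries in $[-\theta,1-\theta]$, and are orthogonal to $\mathcal C_t$ and $\one$. It contains $0$. Let $w_t$ be a vertex of it, and put
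\[
u_t=\theta u_{t-1}+w_t.
\]
Then $0\le u_t\le u_{t-1}$. On $W_t$ the entries of $u_t$ sum to $\theta n_{t-1}/2=2n_t$, and all but at most $m+1\le n_t$ of them are $0$ or $1$. So we can choose $T_t\subseteq W_t$ as required.

Put $y_0=\one-\xi u_1$ and
\[
G_t=(1-\theta^2)y_0\sq+\sum_{s=1}^{t-1}(w_s-\xi w_{s+1})\sq+w_t\sq.
\]
For $t\ge2$, the matrix
\[
G_t-G_{t-1}=(1+\xi^2)w_t\sq-\xi(w_{t-1}w_t^T+w_tw_{t-1}^T)
\]
annihilates $\mathcal C_{t-1}$. Its diagonal $d_t$ is supported on $W_t$. There $w_{t-1}=1-\theta$, so
\[
d_t(j)=w_t(j)\left[4\theta^2(1-\theta)-(1+\xi^2)(1-u_t(j))\right],
\]
and consequently
\begin{equation}\label{dt}
|d_t(j)|\le2\max\{\theta,1-u_t(j)\}.
\end{equation}

Let $E_t$ be the matrix that Lemma \ref{correct} gives for $d_t$, and put $E_1=0$. We answer round $t$ using
\[
\bS_t=\left[G_t+\theta^2\one\sq-E_1-\dots-E_t\right]_a.
\]
The difference $\bS_t-\bS_{t-1}=G_t-G_{t-1}-\diag(d_t)-E_t$ annihilates $\mathcal C_{t-1}$. So $\bS_k$ agrees with every answer given.

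Finally, let $d'$ be the diagonal of $w_k\sq$, and let $E'$ be the matrix for $d'$ from the application of Lemma \ref{correct} in round $k$. The matrix
\[
\bS'=\bS_k-w_k\sq+\diag(d')+E'
\]
also has diagonal $a$ and agrees with every answer. It remains to realize both matrices by sets.

\subsection{Nonnegative factorizations}
Put $w_{k+1}=0$ and $u_{k+1}=\theta u_k$. Define $y_t=u_t-\xi u_{t+1}$ for $t\le k$, and
\[
f_t=y_t-\theta y_{t+1}=u_t-(1-\theta)u_{t+1}+\xi\theta u_{t+2}\qquad(0\le t<k).
\]
All these vectors lie in $[0,1]^N$. Since $w_{t+1}-\xi w_{t+2}=y_{t+1}-\theta y_t$, expanding the squares gives
\[
(1-\theta^2)y_t\sq+(w_{t+1}-\xi w_{t+2})\sq=f_t\sq+(1-\theta^2)y_{t+1}\sq.
\]
Applying this identity $k$ times and $k-1$ times, respectively, we obtain
\begin{align}
G_k&=\sum_{t=0}^{k-1}f_t\sq+(1-\theta^2)y_k\sq,\label{fac1}\\
G_k-w_k\sq&=\sum_{t=0}^{k-2}f_t\sq+(1-\theta^2)y_{k-1}\sq.\label{fac2}
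\end{align}

\subsection{A family with matrix $\bS_k$ and a small union}
On $T_{t-1}$ we have $f_{t-1}\ge1-(1-\theta)u_t\ge\max\{\theta,1-u_t\}$. On $T_{t-1}\setminus W_t$ we have $u_t=\theta$, so $f_{t-1}\ge3/4$. Thus (\ref{dt}) and Lemma \ref{correct} give
\[
|E_t(i,j)|\le\frac{16m^2}{n_{t-1}}f_{t-1}(i)f_{t-1}(j).
\]
As $E_t$ is supported on $T_{t-1}\times T_{t-1}$, the region $(f_{t-1},s,-E_t)$ exists for every $s\ge256m^2$.

We choose the scales so that all the sets have equal measure. We have
\[
\one=\sum_{s<k}\xi^sy_s+\frac{\xi^k}{1-\xi\theta}\,y_k,\qquad
y_s=\sum_{t=s}^{k-1}\theta^{t-s}f_t+\theta^{k-s}y_k.
\]
Hence $\one=\sum_{t<k}\gamma_tf_t+\gamma_ky_k$, where
\[
\gamma_t=\sum_{s\le t}\xi^s\theta^{t-s}\quad(t<k),\qquad
\gamma_k=\sum_{s<k}\xi^s\theta^{k-s}+\frac{\xi^k}{1-\xi\theta}.
\]
Since $\xi^k\ge1-2k\theta\ge1/2$ and $\xi+\theta\le1$, we have $1/2\le\gamma_t\le1$ for $t<k$, and $1/2\le\gamma_k\le4/3$.

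Take the disjoint union of the regions
\[
(f_t,\ L\gamma_t,\ -E_{t+1})\quad(0\le t<k),\qquad
\left(\sqrt{1-\theta^2}\,y_k,\ \frac{L\gamma_k}{\sqrt{1-\theta^2}},\ 0\right),
\]
together with an atom of measure $\theta^2$ that lies in all the sets. Every set has measure $L+\theta^2=a$. By (\ref{fac1}), the intersection matrix is $\bS_k$. The union has measure at most $(k+2)L^2+\theta^2$. The output must be valid for this family, so
\begin{equation}\label{small}
\ell\le4kL^2.
\end{equation}

\subsection{A family with matrix $\bS'$ and a large $\ell_+$}
The right side of (\ref{fac2}) is a sum of $k$ terms $f\sq$ with $f\in[0,1]^N$. Take the region $(f,2,0)$ for each of them. The matrix $E=E'-\sum_{t=2}^kE_t$ has entries of absolute value at most $8km^2/n_{k-1}\le\theta^2/2$, and absolute row sums at most $8km^2$. So we may add the region $(\theta\one,128km^2q,E)$. Each set now has measure at most $2k+128km^2\le a$. Bring its measure to $a$ with an atom that lies in no other set. The intersection matrix is then $\bS'$.

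Since $T_k\subseteq W_t$ for all $t$, the matrix $E$ vanishes on $T_k\times T_k$. On $T_k$ we have $u_0=\dots=u_k=1$, so $y_{k-1}=2\theta$ and $f_t\le2\theta$ for $t\le k-2$. The off-diagonal entries of $\bS'$ on $T_k\times T_k$ are therefore at most $5k\theta^2$. Using the indicator of $T_k$ as the weight vector gives
\[
\ell_+\ge\frac{a^2}{a/n_k+5k\theta^2}\ge\frac{L^2}{7k\theta^2}.
\]
The strategy has the same output on both families. By (\ref{small}), its loss is at least $q^2/(28k^2)$. Since $X<13(q+1)\le17q$, this exceeds $10^{-4}X^2/k^2$.\qed

\section{Proof of Theorem \ref{signed}}\label{appSigned}
We may assume $N\ge4\cdot10^6k^3m^2$, since otherwise identical events suffice. Let $n$ be the largest multiple of $4m$ not exceeding $N$, and fix a set $T$ of $n$ indices. Put $L=384m^2$ and $a=2kL$.

In round $t$, apply Lemma \ref{correct} to $\mathcal C_t$ and $T$ to obtain $W_t$. Let $w_t$ be a vertex of the polytope of vectors in $[-1,1]^N$ that are supported on $W_t$ and orthogonal to $\mathcal C_t,\one,w_1,\dots,w_{t-1}$. Then $\|w_t\|^2\ge n/2-m-k\ge N/4$. Set
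\[
g=\frac12\one-\frac{w_1}{32k},\qquad
G_t=2k\,g\sq+\frac1{128}\left[\sum_{s=1}^{t-1}(w_s-w_{s+1})\sq+w_t\sq\right].
\]
For $t\ge2$, the difference $G_t-G_{t-1}$ annihilates $\mathcal C_{t-1}$. Its diagonal lies in $[-1,1]^N$ and is supported on $W_t$. Let $E_t$ be the corresponding matrix from Lemma \ref{correct}, with $E_1=0$, and answer round $t$ using $[G_t-\sum_{s\le t}E_s]_a$. Let $E'$ correspond to the diagonal of $w_k\sq/128$. As in Appendix \ref{appLower}, both
\[
\bS_k=\Big[G_k-\sum_tE_t\Big]_a\quad\text{and}\quad
\bS'=\Big[G_k-\tfrac1{128}w_k\sq-\sum_tE_t+E'\Big]_a
\]
agree with every answer.

Put $v_t=(w_t-w_{t+1})/16$, with $w_{k+1}=0$. The vectors $g\pm v_t$ lie in $[1/3,2/3]^N$, and
\[
G_k=\sum_{t=1}^k\left[(g+v_t)\sq+(g-v_t)\sq\right],\qquad
\sum_{t=1}^k\left[3(g+v_t)+(g-v_t)\right]=2k\one.
\]
The regions $(g+v_t,3L,-E_t)$ and $(g-v_t,L,0)$ exist by Lemma \ref{realize}, and together they realize $\bS_k$. Hence $\ell\le10kL^2$.

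To realize $\bS'$, use $(g+v_t,L,-E_t)$ and $(g-v_t,L,0)$ for $t<k$, together with $(g,L,-E_k)$ and $(g,L,E')$. Then add atoms lying in a single set to bring each measure up to $a$.

The vector $z=\one/N+16k\sum_tw_t/\|w_t\|^2$ satisfies $\one^Tz=1$ and $\|z\|^2\le1025k^3/N$. It is orthogonal to $g,v_1,\dots,v_{k-1}$, so $G_k-w_k\sq/128$ annihilates it. The rest of $\bS'$ is a diagonal matrix with entries in $[0,a]$ plus a symmetric matrix of norm at most $8km^2\le a$. For the second family, therefore,
\[
\lGK\ge\frac{a^2}{z^T\bS'z}\ge\frac{aN}{2050k^3}=\frac{LN}{1025k^2}.
\]
It follows that $\ell\le10250Lk^3\lGK/N$, which proves the theorem.\qed

\section{Proof of Theorem \ref{random}}\label{appRandom}
We eliminate one round at a time, a method familiar from communication complexity (see, e.g., \cite{ANRW}). Two published facts are used.
\begin{enumerate}
\item[(i)] If at least $h$ of the real numbers $a_j$ satisfy $|a_j|\ge1$, then $\sum_j\pm a_j$, with independent uniform signs, lies in a given open interval of length $2$ with probability at most $h^{-1/2}$ \cite{Erdos}.
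\item[(ii)] There is an absolute constant $C_0$ such that, for any distribution on $\mathbb R^m$, a sample of at least $C_0(m+\ln(1/\delta))$ independent points meets every closed half-space of probability at least $1/4$, except with probability at most $\delta$ \cite{BEHW}.
\end{enumerate}
All implied constants below are absolute, and $n$ is sufficiently large.

\subsection{Enlarging a family}
Start with $n$ \emph{old} sets of common measure $a\in[1,2-1/n]$ and intersection matrix $S$. Let $N'\ge n^{17}$. For a large integer constant $C_1$, put
\[
M=C_1n,\qquad\epsilon=\frac1{3M^2},\qquad a'=a+4M\epsilon\le a+\frac1n.
\]

Introduce two groups, $e=1,2$, of auxiliary sets $D^e_{b,\pm}$, where $1\le b\le M$. The old sets form a third group. For every two sets in different groups, create an atom that lies in exactly these two. The measures of these atoms are independent and uniform on $[0,\epsilon]$. Then add atoms lying in a single set, so that old sets have measure $a'$ and auxiliary sets have measure $a'/M$. This is possible because $(n+2M)\epsilon\le1/M$. Let $\hat S$ be the intersection matrix of these $n+4M$ sets.

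Using a uniformly random permutation of $\{1,\dots,N'\}$, assign $n$ positions to the old sets and divide the others as evenly as possible into $V_1$ and $V_2$. At position $j\in V_e$ place $\bigcup_bD^e_{b,\sigma_{jb}}$, where the $\sigma_{jb}$ are independent uniform signs. This union is disjoint and has measure $a'$. The new family thus has matrix $Q\hat SQ^T$, for a zero-one matrix $Q$ determined by the permutation and the signs.

The measure of the union has grown by at most $4a'+1\le9$. Old sets that were disjoint remain disjoint.

\subsection{Eliminating the first round}
Consider a deterministic procedure that examines the new family in $t$ rounds with at most $m'\le n$ vectors. Write $Q^Tc=(\hat c_0,\hat c_1,\hat c_2)$, with the old sets first, and put $\gamma=n^{-6}$. We claim that, with probability $1-O(1/n)$ over $Q$, there are matrices $H_1,H_2$ with entries in $[-\gamma,\gamma]$ such that
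\begin{equation}\label{H}
\hat c_0=H_1\hat c_1=H_2\hat c_2\quad\text{for all first-round vectors }c.
\end{equation}

Let $z_j$ list the $j$th coordinates of the first-round vectors. Fix $e$, and condition on the set formed by $V_e$ and the old positions together. Apply Lemma \ref{bases} to this set with $h=C_2n^{14}$, for a large integer constant $C_2$. The old positions form a uniform $n$-subset of it. They miss $J_1,\dots,J_h$ except with probability $O(nhm'/N')=O(1/n)$. Assume that they do.

Let $i$ be an old position, and let $v$ satisfy $v^Tz_i=1$. Each of $J_1,\dots,J_h$ contains a position $j$ with $|v^Tz_j|\ge1/n$. The vectors $x_b=\sum_{j\in V_e}\sigma_{jb}z_j$ are independent, identically distributed and symmetric. By (i),
\[
\Pr\left(|v^Tx_b|<1/\gamma\right)=O(n^7/\sqrt h)\le1/2.
\]
By symmetry, every closed half-space containing $z_i/\gamma$ therefore has probability at least $1/4$. By (ii), except with probability $1/n$, each $z_i/\gamma$ lies in the convex hull of $x_1,\dots,x_M$. Now $x_b$ lists the differences between the coordinates $(b,+)$ and $(b,-)$ of the vectors $\hat c_e$. This proves (\ref{H}).

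Put $P_1=(I,-H_1,0)$, $P_2=(I,0,-H_2)$ and
\[
F(S)=\tfrac12\left(P_1^TSP_2+P_2^TSP_1\right).
\]
The diagonal blocks of $F(S)$ are $S,0,0$, and its other entries are at most $n\gamma$ in absolute value. So the diagonal blocks of $\hat S-F(S)$ do not depend on $S$. Up to symmetry, its $O(n^2)$ other entries are independent uniform variables on $[0,\epsilon]$, each shifted by at most $n\gamma$. Removing these shifts changes the distribution by $O(n^3\gamma/\epsilon)=O(1/n)$ in total variation. With this error, we may replace $\hat S$ by $F(S)+Z$, where $Z$ is independent of $S$ and $Q$.

By (\ref{H}), $F(S)Q^Tc=0$ for the first-round vectors, so their answers no longer depend on $S$. Each later vector can be answered from two products with $S$. Thus a randomized procedure that examines the old family in $t-1$ rounds with $2m'$ vectors simulates the given one, with total variation error $O(1/n)$. By averaging over the seed, the same holds if the given procedure is randomized.

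\subsection{Completing the proof}
Start with $r$ sets of measure $1$, either all identical or pairwise disjoint. Enlarge the family $k$ times, to sizes $r^{17},\dots,r^{17^{k-1}}$ and finally $N$. The common measure stays at most $1+k/r$. The assumption $r\ge C2^km$ ensures that the preceding argument applies at every level.

A procedure with no rounds cannot distinguish the two starting families. By induction, the output distributions of a $(k,m)$-strategy on the two final random families differ by $O(k/r)\le1/2$ in total variation.

Starting from identical sets, the final union has measure at most $1+9k\le10k$, so always $\ell\le10k$. Starting from disjoint sets, we always have $\ell_+\ge r$, while $\ell\le10k$ with probability at least $1/2$. Averaging over the construction gives a fixed family with the stated property.\qed

\end{document}
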